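\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,array}

\newcommand{\K}{\mathcal{K}}
\newcommand{\hK}{\hat{\mathcal{K}}}
\newcommand{\Khm}{\mathcal{K}hm}
\newcommand{\Khc}{\mathcal{K}hc}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Act}{\mathbf{\Sigma}}
\newcommand{\SYS}{\mathbb{SKHP}}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\back}{\mathrm{back}}
\newcommand{\pre}{\mathrm{pre}}
\renewcommand{\phi}{\varphi}

\title{Knowing how in lockstep:}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Completeness and complexity of intermediate constraints\\ for one agent with perfect recall}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study a single-agent logic of knowing that and knowing how in which a plan must achieve $\phi$ while maintaining $\chi$. Both formulas may speak about knowledge, know-how and the possible next states. There is one know-how operator for linear plans and one for contingent plans. Over models with perfect recall and an infinite supply of actions, we give a sound and weakly complete finitary proof system, and we prove that satisfiability is 3EXPSPACE-complete. Linear plans of fourfold exponential length always suffice for a satisfiable formula, and are sometimes necessary. With contingent plans alone, satisfiability is in 2EXPTIME.
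\end{abstract}

\section{Introduction}

Epistemic logic is traditionally a logic of ``knowing that''. Wang's logic of goal-directed knowing how \cite{Wang18} treats a different expression. An agent knows how to achieve $\phi$ given $\psi$ if a single \emph{linear plan}, that is, a finite sequence of actions, is guaranteed to take her from every $\psi$-state to a $\phi$-state. Li and Wang \cite{LW17} added a constraint $\chi$ on the intermediate states and axiomatized the resulting operator $\Khm(\psi,\chi,\phi)$. Their distinctive axiom is
$$\ax{ONEKhm}\qquad \Khm(p,o,q)\land\neg\Khm(p,\bot,q)\to\Khm(p,\bot,o).$$
It is valid because the executions of a linear plan run in lockstep: either all of them end after the first step, or none does. Lockstep has few other effects in that setting. The operator is global, and plans of at most two steps suffice in the canonical model.

Li and Wang close by asking for a framework with an epistemic relation and contingent plans, in which knowing that and knowing how can interact. In such a framework know-how varies from state to state, so a constraint can concern the agent's own abilities. A climber wants to reach the summit while always knowing how to get down. A technician should repair a server without ever knowing how to obtain its key. Such constraints are hard to analyze, because the rest of the plan being executed is among the plans they quantify over.

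Later work combined the two kinds of knowledge \emph{without} intermediate constraints. Fervari et al.\ \cite{FHLW17} axiomatized a decidable logic based on contingent plans. Li and Wang showed that ten notions of plan yield the same logic \cite{LW21a}, and they axiomatized know-how over finite models with perfect recall \cite{LW21b}. For Wang's original operator, satisfiability is now known to be NP-complete \cite{ABCCDF26}.

We keep the constraints and treat linear and contingent plans together. As in \cite{FHLW17}, the agent's current information takes the place of the precondition $\psi$. We also include a modality $\Box$ for ``after any action'', so that a constraint can restrict how the world may change. For one agent with perfect recall, and infinitely many action symbols, we prove the following.
\begin{itemize}
\item The logic has a sound and weakly complete finitary proof system, and it has the finite model property (Theorems~\ref{th:sound} and~\ref{th:complete}). Lockstep is captured by one induction scheme, from which the analogue of \ax{ONEKhm} follows.
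\item Satisfiability is 3EXPSPACE-complete, but it is in 2EXPTIME if only the contingent operator is used (Theorem~\ref{th:main}). For a fully observant agent, it is 2EXPSPACE-complete and in EXPTIME, respectively (Theorem~\ref{th:obs}).
\item The two steps of \cite{LW17} become a tower of four exponentials, and the height of this tower is optimal (Corollary~\ref{cor:length}).
\end{itemize}
So in this language, reasoning about linear plans is provably harder than reasoning about contingent ones. For plan existence in propositional planning the order is the opposite: the linear problem is EXPSPACE-complete \cite{HJ99}, and the contingent one, under partial observability, is 2EXPTIME-complete \cite{Rin04}.

The closest relative of our linear operator is the synchronized until of Chatterjee and Doyen \cite{CD16}, who studied its model checking on structures with one transition relation and no knowledge. We borrow type elimination from Pratt \cite{Pratt79}, the use of sets of types from work on knowledge and time \cite{HV89,HMV04}, and markers on states from \cite{LW17}. The contingent operator is handled by standard fixed point methods. The lower bound uses parallel cycles of different lengths, an idea that goes back to \cite{SM73}.

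Section~\ref{sec:logic} presents the logic and its proof system. Section~\ref{sec:compl} proves completeness, and Section~\ref{sec:cx} determines the complexity. The last section lists some remaining questions. We write $\exp_1(n)=2^n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

\section{The Logic}\label{sec:logic}

\begin{definition}[Language]
Formulas over a countably infinite set $\mathbf P$ of letters are given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\K\phi\mid\Box\phi\mid\Khm(\phi,\phi)\mid\Khc(\phi,\phi).$$
We use the usual Boolean abbreviations, and put $\hK=\neg\K\neg$ and $\Diamond=\neg\Box\neg$. A \emph{task} is a pair of formulas $e=(\chi_e,\phi_e)$. The formulas $\Khm(e)$ and $\Khc(e)$ are \emph{know-how formulas}. They say that the agent has a linear, respectively contingent, plan for achieving $\phi_e$ while maintaining $\chi_e$.
\end{definition}

\begin{definition}[Model]
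Fix a countably infinite set $\Act$ of actions. A model $\M$ consists of a non-empty set $S$ of states, an equivalence relation $\sim$ on $S$, a relation $\rel{a}$ on $S$ for each $a\in\Act$, and a valuation. It must satisfy \emph{perfect recall}:
$$\text{if } s\rel{a}t \text{ and } t\sim t', \text{ then } s'\rel{a}t' \text{ for some } s'\sim s.$$
A \emph{class} is an equivalence class $[s]$ of $\sim$. The model is \emph{fully observable} if $\sim$ is the identity.
\end{definition}

Let $X\subseteq S$ and $\sigma=a_1\cdots a_m\in\Act^*$. We write $\sigma_k$ for $a_1\cdots a_k$, and $X\sigma$ for the set of states reachable from $X$ along $\sigma$. By perfect recall, if $X$ is a union of classes, then so is $X\sigma$. An action $a$ is \emph{executable} on $X$ if every state of $X$ has an $a$-successor. The plan $\sigma$ is \emph{strongly executable} on $X$ if $a_{k+1}$ is executable on $X\sigma_k$ for all $k<m$.

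A \emph{contingent plan} is a partial function $\pi$ from classes to actions such that $\pi(C)$ is executable on $C$. An \emph{execution} of $\pi$ is a sequence of classes $C_0,C_1,\dots$ with $C_{k+1}\subseteq C_k\pi(C_k)$. It is \emph{complete} if it is infinite or $\pi$ is undefined on its last class.

\begin{definition}[Semantics]
The Boolean clauses are as usual. Writing $X\vDash\phi$ when $\phi$ holds at all states of $X$, we put:
$$\begin{array}{|lcl|}
\hline
\M,s\vDash\K\phi&\iff&[s]\vDash\phi\\
\M,s\vDash\Box\phi&\iff&\{s\}a\vDash\phi\text{ for every }a\in\Act\\
\M,s\vDash\Khm(\chi,\phi)&\iff&\text{some linear plan witnesses $(\chi,\phi)$ at }s\\
\M,s\vDash\Khc(\chi,\phi)&\iff&\text{some contingent plan witnesses $(\chi,\phi)$ at }s\\
\hline
\end{array}$$
\begin{itemize}
\item A linear plan $\sigma$ of length $m\geq0$ witnesses $(\chi,\phi)$ at $s$ if it is strongly executable on $[s]$, $[s]\sigma_k\vDash\chi$ for $0<k<m$, and $[s]\sigma\vDash\phi$.
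\item A contingent plan witnesses $(\chi,\phi)$ at $s$ if each of its complete executions from $[s]$ is a finite sequence $C_0,\dots,C_m$ with $C_k\vDash\chi$ for $0<k<m$ and $C_m\vDash\phi$.
\end{itemize}
\end{definition}

The clause for $\Khm$ is that of \cite{LW17}, with $[s]$ as the set of starting states. Note that $\Khm(\bot,\phi)$ asks for a plan of length at most one. Our two examples become $\Khm(\Khc(\top,\mathit{down}),\mathit{summit})$ and $\Khm(\neg\Khm(\top,\mathit{key}),\mathit{repaired})$.

The contingent operator is a least fixed point.

\begin{proposition}\label{p:fix}
$\Khc(\chi,\phi)$ holds exactly on the classes in the least set $Z$ such that:
\begin{itemize}
\item[(i)] if $C\vDash\phi$, then $C\in Z$;
\item[(ii)] if some $a$ is executable on $C$, and every class $C'\subseteq Ca$ satisfies $C'\vDash\phi$, or $C'\vDash\chi$ and $C'\in Z$, then $C\in Z$.
\end{itemize}
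\end{proposition}
\begin{proof}
Generate $Z$ in ordinal stages. For each $C\in Z$ with $C\nvDash\phi$, let $\pi(C)$ be an action by which $C$ first enters $Z$. Leave $\pi$ undefined elsewhere. Each step of $\pi$ leads either to a $\phi$-class, where it stops, or to a $\chi$-class that entered $Z$ earlier. So $\pi$ is a witness throughout $Z$.

Conversely, suppose $\pi$ is a witness on $C_0\notin Z$. Let $C_0,\dots,C_k$ be an execution with $C_k\notin Z$. Then $C_k\nvDash\phi$, so $\pi(C_k)$ is defined. As (ii) does not apply, there is a class $C_{k+1}\subseteq C_k\pi(C_k)$ with $C_{k+1}\nvDash\phi$, and with $C_{k+1}\nvDash\chi$ or $C_{k+1}\notin Z$. A complete execution cannot end at $C_{k+1}$, so $C_{k+1}\vDash\chi$. Hence $C_{k+1}\notin Z$. Repeating this gives an infinite execution, a contradiction.\qed
\end{proof}

The linear operator does not unfold in this way, since different outcomes of an action may need different plans. An induction for it must keep track of which states share the \emph{same} plan.

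\begin{definition}[Stage]
A \emph{stage} is a pair $(\alpha,\Theta)$, where $\alpha$ is a formula and $\Theta$ is a finite set of pairs $(\theta,e)$ of a formula and a task. A \emph{justification} of $(\alpha,\Theta)\rhd(\alpha',\Theta')$ consists of the following formulas:
\begin{itemize}
\item[(a)] for each $(\theta',e)\in\Theta'$, either $\theta'\to\K\Box(\alpha\to\phi_e)$, or $\theta'\to\K\Box(\alpha\to\chi_e\land\theta)$ for some $(\theta,e)\in\Theta$;
\item[(b)] $\K\Diamond\alpha\land\bigwedge_{(\theta',e)\in\Theta'}(\theta'\to\Khm(e))\to\alpha'$.
\end{itemize}
Let $\I$ be a finite set of stages. A \emph{set of premises for $\I$ and $(\chi,\phi)$} consists of a justification of $(\K\phi,\emptyset)\rhd J$ for some $J\in\I$ and, for each $(\alpha,\Theta)\in\I$, a justification of $(\K\chi\land\alpha,\Theta)\rhd J$ for some $J\in\I$.
\end{definition}

A stage describes one moment in the execution of a plan. All states reached at that moment satisfy $\alpha$. For each $(\theta,e)\in\Theta$, one initial segment of the remaining plan accomplishes $e$ from all the $\theta$-states among them. The relation $\rhd$ moves one step back towards the start.

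\begin{proposition}\label{p:sync}
If some set of premises for $\I$ and $(\chi,\phi)$ is true throughout a model, then so is
$\Khm(\chi,\phi)\to\K\phi\lor\bigvee_{(\alpha,\Theta)\in\I}\alpha$.
\end{proposition}
\begin{proof}
Let $X$ be a union of classes. Say that $(X,\sigma)$ \emph{fits} $(\alpha,\Theta)$ if $X\vDash\alpha$ and, for each $(\theta,e)\in\Theta$, a single non-empty prefix of $\sigma$ witnesses $e$ at all $\theta$-states of $X$.

Suppose that $a$ is executable on $X$, that $(Xa,\sigma)$ fits $(\alpha,\Theta)$, and that a justification of $(\alpha,\Theta)\rhd(\alpha',\Theta')$ is true everywhere. We show that $(X,a\sigma)$ fits $(\alpha',\Theta')$. Take $(\theta',e)\in\Theta'$. In the first case of (a), the plan $a$ witnesses $e$ at all $\theta'$-states of $X$. In the second case, let $\tau$ be the prefix for $(\theta,e)$. For each $\theta'$-state $s\in X$ we have $[s]a\subseteq Xa$, and hence $[s]a\vDash\chi_e\land\theta$. So $a\tau$ witnesses $e$ at $s$. Since also $X\vDash\K\Diamond\alpha$, formula (b) gives $X\vDash\alpha'$.

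Now let $\sigma=a_1\cdots a_m$ witness $(\chi,\phi)$ at $s$. If $m=0$, then $s\vDash\K\phi$. Otherwise put $X_k=[s]\sigma_k$. These sets are unions of classes. Hence $(X_m,\epsilon)$ fits $(\K\phi,\emptyset)$, and $X_k\vDash\K\chi$ for $0<k<m$. By downward induction, $(X_k,a_{k+1}\cdots a_m)$ fits a member of $\I$ for each $k<m$. The case $k=0$ gives the claim.\qed
\end{proof}

\begin{definition}[Deductive System $\SYS$]
The system $\SYS$ has the axiom schemes and rules of Table~\ref{t:sys}.
\end{definition}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l@{\qquad}l|}
\hline
\multicolumn{2}{|l|}{\textbf{Axioms}}\\
\ax{TAUT}& propositional tautologies\\
\ax{S5}& the S5 axioms for $\K$\\
\ax{DIST}& $\Box\phi\land\Box(\phi\to\psi)\to\Box\psi$\\
\ax{PR}& $\K\Box\phi\to\Box\K\phi$\\
\ax{INT}& $\eta\to\K\eta$, for know-how formulas $\eta$\\
\ax{EMP}& $\K\phi\to\Khm(\chi,\phi)$\\
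\ax{FIX}& $\Khm(\bot,\K\phi\lor(\K\chi\land\Khc(\chi,\phi)))\to\Khc(\chi,\phi)$\\
\multicolumn{2}{|l|}{\textbf{Rules}}\\
\ax{MP}, \ax{NEC}& modus ponens; necessitation for $\K$ and $\Box$\\
\ax{IND}& from $\Khm(\bot,\K\phi\lor(\K\chi\land\K\theta))\to\theta$ infer $\Khc(\chi,\phi)\to\theta$\\
\ax{SYNC}& from a set of premises for $\I$ and $(\chi,\phi)$\\
& infer $\Khm(\chi,\phi)\to\K\phi\lor\bigvee_{(\alpha,\Theta)\in\I}\alpha$\\
\hline
\end{tabular}
\medskip
\caption{System $\SYS$}\label{t:sys}
\end{table}

Each application of \ax{SYNC} has finitely many premises, although their number is unbounded. Proposition~\ref{p:sync} shows that the rule preserves validity. Proposition~\ref{p:fix} gives \ax{FIX}. It also gives \ax{IND}, whose premise makes the set of $\theta$-classes closed under (i) and (ii). Axiom \ax{PR} follows from perfect recall, and the other axioms and rules are immediate.

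\begin{theorem}\label{th:sound}
$\SYS$ is sound over models with perfect recall.
\end{theorem}

The next proposition shows how \ax{SYNC} recovers two principles of \cite{LW17}.

\begin{proposition}\label{p:one}
$\vdash\Khm(\chi,\phi)\to\Khm(\bot,\phi)\lor\Khm(\bot,\chi)$. Moreover, if $\vdash\chi\to\chi'$ and $\vdash\phi\to\phi'$, then $\vdash\Khm(\chi,\phi)\to\Khm(\chi',\phi')$.
\end{proposition}
\begin{proof}
Let $J_e$ be the stage $(\Khm(e),\{(\top,e)\})$. For a step to $J_e$, formula (b) is a tautology. For the first claim take $\I=\{J_{(\bot,\phi)},J_{(\bot,\chi)}\}$. The initial step goes to $J_{(\bot,\phi)}$ and the others go to $J_{(\bot,\chi)}$, all by the first form of (a). For the second claim take $\I=\{J_{(\chi',\phi')}\}$, with the first form of (a) for the initial step and the second form for the other. In both cases \ax{SYNC} and \ax{EMP} finish the proof.\qed
\end{proof}

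\begin{remark}
The two operators obey incomparable laws. Take a fully observable model with transitions $s\rel{a}t_1$, $s\rel{a}t_2$ and $t_2\rel{a}t_3$, where $p$ holds just at $t_1,t_3$ and $q$ just at $t_2$. At $s$, the formula $\Khc(q,p)$ holds while $\Khc(\bot,p)$ and $\Khc(\bot,q)$ fail. So the first law of Proposition~\ref{p:one} fails for $\Khc$. The same state refutes $\Khm(\top,\Khm(\top,p))\to\Khm(\top,p)$, whose analogue for $\Khc$ is valid by Proposition~\ref{p:fix}.

No finitary system is strongly complete. Indeed, the set $\{\Khm(\top,p)\}\cup\{\K\Box^k\neg p\mid k\geq0\}$ is unsatisfiable, while its finite subsets are satisfiable.
\end{remark}

\section{Completeness}\label{sec:compl}

We describe classes by finite sets of types, discard the descriptions that can be refuted, and build a model from the rest. The difficulty is that a plan added for one formula also creates plans at all its intermediate classes, and these may contradict the descriptions of those classes. We therefore compute backwards from the goal which descriptions can occur $m$ steps before the end.

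Fix a formula $\xi$. For a task $h$, put $u_h=\K\phi_h\lor(\K\chi_h\land\Khc(h))$. Let $\Phi$ be the least set that contains $\xi$, is closed under subformulas, and contains $\Khm(\bot,u_h)$ whenever it contains $\Khc(h)$. Then $|\Phi|=O(|\xi|)$. Put $E=\{e\mid\Khm(e)\in\Phi\}$ and $H=\{h\mid\Khc(h)\in\Phi\}$.

A \emph{type} is a set $t\subseteq\Phi$ that respects $\top$, $\neg$ and $\land$ within $\Phi$. For a set $Q$ of types, $Q\Vdash\psi$ means that $\psi\in t$ for all $t\in Q$.

\begin{definition}[Cluster]
A \emph{cluster} is a non-empty set $Q$ of types such that:
\begin{itemize}
\item[(C1)] for $\K\psi\in\Phi$ and $t\in Q$, we have $\K\psi\in t$ iff $Q\Vdash\psi$;
\item[(C2)] all types in $Q$ contain the same know-how formulas;
\item[(C3)] for $e\in E$, if $Q\Vdash\phi_e$ then $Q\Vdash\Khm(e)$;
\item[(C4)] for $h\in H$, if $Q\Vdash\Khm(\bot,u_h)$ then $Q\Vdash\Khc(h)$.
\end{itemize}
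\end{definition}

Write $t\leadsto t'$ if $\psi\in t'$ whenever $\Box\psi\in t$. For a set $W$ of clusters, a cluster $Q$ and $t\in Q$, put
\begin{align*}
W(Q)&=\{Q'\in W\mid\text{for each $t'\in Q'$ there is $t''\in Q$ with }t''\leadsto t'\},\\
W(Q,t)&=\{t'\mid t\leadsto t'\text{ and }t'\in Q'\text{ for some }Q'\in W(Q)\}.
\end{align*}
Thus $W(Q)$ contains the clusters of $W$ that perfect recall allows to follow $Q$. We call $Q$ \emph{$W$-serial} if $W(Q,t)\neq\emptyset$ for all $t\in Q$. Types, sets of types and sets of clusters are described by the formulas
$$\delta_t=\bigwedge_{\psi\in t}\psi\land\bigwedge_{\psi\in\Phi\setminus t}\neg\psi,\qquad
\delta_Q=\K\bigvee_{t\in Q}\delta_t\land\bigwedge_{t\in Q}\hK\delta_t,\qquad
\delta_W=\bigvee_{Q\in W}\delta_Q.$$

We use the following consequences of \ax{S5} without comment. Distinct $\delta_Q$ are provably incompatible. The formula $\delta_Q$ implies $\K\delta_Q$, and it implies $\hK(\delta_Q\land\delta_t)$ for $t\in Q$. For $\psi\in\Phi$, it implies $\K\psi$ if $Q\Vdash\psi$, and $\neg\K\psi$ otherwise. If $Q$ is a cluster, then by (C2) it also decides each know-how formula in $\Phi$.

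A set $\T$ of clusters is \emph{exhaustive} if $\vdash\delta_\T$.

\begin{proposition}\label{p:basic}
The set of all clusters is exhaustive. Moreover, for $W$, $Q$ and $t$ as above:
\begin{enumerate}
\item $\vdash\delta_Q\to\K\Box(\delta_W\to\delta_{W(Q)})$;
\item $\vdash\delta_Q\land\delta_t\to\Box(\delta_W\to\bigvee_{t'\in W(Q,t)}\delta_{t'})$;
\item if $Q$ is not $W$-serial, then $\vdash\delta_Q\to\neg\K\Diamond\delta_W$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \ax{S5}, the disjunction of $\delta_Q$ over all non-empty sets $Q$ of types is provable. A failure of (C1) makes $\delta_Q$ refutable by \ax{S5}. For (C2), (C3) and (C4), use \ax{INT}, \ax{EMP} and \ax{FIX} in addition.

Clearly $\vdash\delta_t\to\Box\neg\delta_{t'}$ unless $t\leadsto t'$. Let $Q'\in W\setminus W(Q)$, and choose $t'\in Q'$ with no $\leadsto$-predecessor in $Q$. Then $\delta_Q$ implies $\K\Box\neg\delta_{t'}$, hence $\Box\K\neg\delta_{t'}$ by \ax{PR}, and hence $\Box\neg\delta_{Q'}$. Since $\delta_Q$ implies $\K\delta_Q$, item 1 follows. Item 2 follows from item 1 and the first sentence of this paragraph. For item 3, apply item 2 to a type $t$ with $W(Q,t)=\emptyset$.\qed
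\end{proof}

The following notions are relative to a set $\T$ of clusters. Put
$$\|\psi\|=\{Q\in\T\mid Q\Vdash\psi\},\qquad \Box_WY=\{Q\in\T\mid W(Q)\subseteq Y\}.$$

\begin{definition}[Layer]
A \emph{layer} is a pair $(W,F)$ with $W\subseteq\T$ and $F\subseteq 2^{\T}\times E$. We define $\back(W,F)=(A,F')$ by
\begin{align*}
F'&=\{(\Box_W\|\phi_e\|,e)\mid e\in E\}\cup\{(\Box_W(\|\chi_e\|\cap Y),e)\mid(Y,e)\in F\},\\
A&=\{Q\in\T\mid Q\text{ is $W$-serial, and}\\
&\hspace{5.5em}Q\Vdash\Khm(e)\text{ whenever }(Y,e)\in F'\text{ and }Q\in Y\}.
\end{align*}
Let $\pre(W)$ be the first component of $\back(W,\emptyset)$. For $g\in E$ and $h\in H$, put
\begin{gather*}
(W^g_0,F^g_0)=(\|\phi_g\|,\emptyset),\qquad (A^g_{m+1},F^g_{m+1})=\back(W^g_m,F^g_m),\\
W^g_{m+1}=\|\chi_g\|\cap A^g_{m+1},\\
V^h_0=\|\phi_h\|,\qquad V^h_{k+1}=\|\phi_h\|\cup(\|\chi_h\|\cap\pre(V^h_k)).
\end{gather*}
\end{definition}

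Intuitively, $A^g_m$ contains the clusters that can start an $m$-step plan for $g$. Each $(Y,e)\in F^g_m$ says that some fixed prefix of this plan would also accomplish $e$ from the clusters in $Y$.

There are $B=2^{|\T|+|E|2^{|\T|}}$ layers, and $(A^g_m,F^g_m)$ determines its successor. So every value of $A^g_m$ already occurs with $m\leq B$. The operation $\pre$ is monotone, since enlarging $W$ preserves seriality and shrinks each $\Box_WY$. Hence the sets $V^h_k$ increase to a fixed point $V^h$ within $|\T|$ steps.

\begin{proposition}\label{p:step}
Let $\T$ be exhaustive, $\back(W,F)=(A,F')$ and $\vdash\alpha\to\delta_W$. Write $\Theta_F=\{(\delta_Y,e)\mid(Y,e)\in F\}$. Then $(\alpha,\Theta_F)\rhd(\delta_A,\Theta_{F'})$ has a provable justification.
\end{proposition}
\begin{proof}
Proposition~\ref{p:basic}(1) gives $\vdash\delta_{\Box_WY}\to\K\Box(\alpha\to\delta_Y)$ for every $Y$. This yields the formulas (a) for both kinds of members of $F'$.

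For (b), by exhaustiveness it suffices to show that $\delta_Q$ contradicts the antecedent for each $Q\in\T\setminus A$. If $Q$ is not $W$-serial, use Proposition~\ref{p:basic}(3). Otherwise $\delta_Q$ implies $\delta_Y\land\neg\Khm(e)$ for some $(Y,e)\in F'$.\qed
\end{proof}

\begin{definition}
A cluster $Q\in\T$ is \emph{defective in $\T$} if one of the following holds:
\begin{itemize}
\item[(D1)] for some $t\in Q$ and $\Box\psi\in\Phi\setminus t$, all types in $\T(Q,t)$ contain $\psi$;
\item[(D2)] for some $g\in E$, $Q\Vdash\Khm(g)$ but $Q\notin\|\phi_g\|\cup\bigcup_{m\geq1}A^g_m$;
\item[(D3)] for some $h\in H$, $Q\Vdash\Khc(h)$ but $Q\notin\|\phi_h\|\cup\pre(V^h)$.
\end{itemize}
\end{definition}

\begin{proposition}\label{p:refute}
If $\T$ is exhaustive and $Q$ is defective in $\T$, then $\vdash\neg\delta_Q$.
\end{proposition}
\begin{proof}
(D1) By Proposition~\ref{p:basic}(2) and $\vdash\Box\delta_\T$, the formula $\delta_Q\land\delta_t$ implies $\Box\psi$. It also implies $\neg\Box\psi$. So it is refutable, and then so is $\delta_Q$.

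(D2) The set $\I=\{(\delta_{A^g_m},\Theta_{F^g_m})\mid m\geq1\}$ is finite. We have $\vdash\K\phi_g\to\delta_{W^g_0}$ by exhaustiveness, and $\vdash\K\chi_g\land\delta_{A^g_m}\to\delta_{W^g_m}$. So Proposition~\ref{p:step} supplies a provable set of premises for $\I$ and $g$. By \ax{SYNC},
$$\vdash\Khm(g)\to\K\phi_g\lor\bigvee_{1\leq m\leq B}\delta_{A^g_m},$$
which refutes $\delta_Q$.

(D3) Put $V=V^h$, $\theta=\delta_{\|\phi_h\|\cup\pre(V)}$ and $v=\K\phi_h\lor(\K\chi_h\land\K\theta)$. Since $\T$ is exhaustive and $V$ is a fixed point, $\vdash v\to\delta_V$ and $\vdash\delta_V\to\theta$. Let $\back(V,\emptyset)=(\pre(V),F)$. Apply \ax{SYNC} to the task $(\bot,v)$, with the stages $(\delta_{\pre(V)},\Theta_F)$ and $(\bot,\emptyset)$. The initial step goes to the first stage, by Proposition~\ref{p:step}. The other steps go to $(\bot,\emptyset)$, since $\K\Diamond(\K\bot\land\alpha)$ is refutable. We obtain $\vdash\Khm(\bot,v)\to\K v\lor\delta_{\pre(V)}$, and so $\vdash\Khm(\bot,v)\to\theta$. Now \ax{IND} gives $\vdash\Khc(h)\to\theta$, which refutes $\delta_Q$.\qed
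\end{proof}

Start with all clusters and repeatedly remove defective ones, recomputing the notions above each time. From now on, $\T$ is the final set. It has no defective member, and it is exhaustive by Propositions~\ref{p:basic} and~\ref{p:refute}. By soundness it is non-empty.

As in \cite{LW17}, states carry markers. Ours record which plan is running and how many steps remain. We add two bits. The bit $b$ prevents a linear plan from switching to another task halfway. The bit $i$ lets us satisfy $\Diamond$-formulas without creating know-how.

\begin{definition}[Canonical Model]
The states of $\M^c$ are the tuples $(Q,\kappa,b,t,i)$ with $t\in Q\in\T$ and $b,i\in\{0,1\}$. The marker $\kappa$ is either $*$, or a pair $(g,m)$ with $g\in E$, $0\leq m<B$ and $Q\in W^g_m$. A letter holds at a state iff it is in $t$. Two states are indistinguishable iff they agree on $(Q,\kappa,b)$, and we name classes by these triples.

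An action \emph{sends} the class $(Q,\kappa,b)$ \emph{to} $(W,\kappa')$ if its transitions from that class are exactly those from $(Q,\kappa,b,t,i)$ to $(Q',\kappa',b',t',i')$ with $Q'\in W(Q)$ and $t\leadsto t'$. We choose the following distinct actions in $\Act$. There are no other transitions.
\begin{itemize}
\item For $g\in E$, $\m{start}_{g,b}$ sends $(Q,\kappa,b)$ to $(W^g_{m-1},(g,m-1))$, where $m$ is least with $Q\in A^g_m$, if there is such an $m$.
\item $\m{go}$ sends each class with marker $(g,m)$, $m\geq1$, to $(W^g_{m-1},(g,m-1))$.
\item For $h\in H$, $\m{step}_{h,b}$ sends $(Q,\kappa,b)$ to $(V^h_k,*)$, where $k$ is least with $Q\in\pre(V^h_k)$, if there is such a $k$.
\item $\m{try}_i$ leads from $(Q,\kappa,b,t,i)$ to all $(Q',*,b',t',i')$ with $Q'\in\T(Q)$ and $t\leadsto t'$.
\end{itemize}
\end{definition}

Suppose an action sends a class with cluster $Q$ to $(W,\kappa')$. It is executable there iff $Q$ is $W$-serial. By the definition of $W(Q)$, its image is the union of all classes $(Q',\kappa',b')$ with $Q'\in W(Q)$. The image of a class under $\m{try}_i$ is a union of classes for the same reason. Hence $\M^c$ has perfect recall.

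The next proposition says that $\M^c$ has no unintended plans.

\begin{proposition}\label{p:noplan}
Let $e\in E$, and let $\sigma$ of length $k$ be strongly executable on a class $C$ with cluster $Q$. Let $R_j$ be the set of clusters occurring in $C\sigma_j$. If $R_j\subseteq\|\chi_e\|$ for $0<j<k$ and $R_k\subseteq\|\phi_e\|$, then $Q\Vdash\Khm(e)$.
\end{proposition}
\begin{proof}
If $k=0$, use (C3). Let $k\geq1$. No $\m{try}_i$ is executable on a class. So each $C\sigma_j$ with $j\geq1$ contains classes with both values of $b$, and only $\m{go}$ can be executable on it. Thus $\sigma=a\,\m{go}^{k-1}$ for some action $a$.

If $a$ is a $\m{step}$ action, it sends $C$ to some $(V,*)$ with $Q\in\pre(V)$. Then $k=1$ and $V(Q)=R_1\subseteq\|\phi_e\|$. So $Q\Vdash\Khm(e)$ by the definition of $\pre$.

Otherwise $a$ sends $C$ to $(W^g_{m-1},(g,m-1))$ for some $g,m$ with $Q\in A^g_m$. We have $k\leq m$, since $\m{go}$ is not executable at the marker $(g,0)$. For $j<k$,
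$$R_{j+1}=\bigcup_{Q'\in R_j}W^g_{m-j-1}(Q').$$
We show for $j=k-1,\dots,0$ that $R_j\subseteq Y_j$ for some $(Y_j,e)\in F^g_{m-j}$. Take $Y_{k-1}=\Box_{W^g_{m-k}}\|\phi_e\|$. Given $Y_j$ with $j\geq1$, we have $R_j\subseteq\|\chi_e\|\cap Y_j$, so we may take $Y_{j-1}=\Box_{W^g_{m-j}}(\|\chi_e\|\cap Y_j)$. In the end $Q\in Y_0$ and $(Y_0,e)\in F^g_m$. Since $Q\in A^g_m$, we get $Q\Vdash\Khm(e)$.\qed
\end{proof}

\begin{lemma}\label{l:truth}
For $\psi\in\Phi$, we have $\M^c,(Q,\kappa,b,t,i)\vDash\psi$ iff $\psi\in t$.
\end{lemma}
\begin{proof}
We use induction on $\psi$. The Boolean cases are clear, and $\K$ is handled by (C1). For $\Box$, all transitions respect $\leadsto$. Since (D1) fails, $\m{try}_i$ provides the successors needed in the other direction.

\smallskip\noindent\textbf{The case $\Khm(g)$.} If the formula is true, it is in $t$ by the induction hypothesis and Proposition~\ref{p:noplan}. Suppose it is in $t$. If $Q\Vdash\phi_g$, the empty plan is a witness. Otherwise, as (D2) fails, there is a least $m$ with $Q\in A^g_m$. Consider $\m{start}_{g,b}\,\m{go}^{m-1}$. Its first action is executable, because $Q$ is $W^g_{m-1}$-serial. After $j\geq1$ steps, every class reached has marker $(g,m-j)$. For $j<m$ its cluster lies in $\|\chi_g\|\cap A^g_{m-j}$, so $\chi_g$ holds there and $\m{go}$ is executable. For $j=m$ its cluster lies in $\|\phi_g\|$. So this plan is a witness.

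\smallskip\noindent\textbf{The case $\Khc(h)$.} Let $Z$ be the set of Proposition~\ref{p:fix} for $h$. By induction on $k$, every class whose cluster is in $V^h_k\cup\pre(V^h_k)$ belongs to $Z$. For $V^h_k$ this follows from (i) and the case $k-1$. For $\pre(V^h_k)$ it follows from (ii), since the $\m{step}$ action is executable and leads into $V^h_k\subseteq\|\phi_h\|\cup\|\chi_h\|$. As (D3) fails, $\Khc(h)\in t$ implies that $\Khc(h)$ is true.

For the converse, we show that the set of classes with cluster in $\|\Khc(h)\|$ is closed under (i) and (ii). Let $C$ satisfy the hypothesis of (i) or (ii) for this set. By the induction hypothesis and (C1), some plan of length at most one is strongly executable on $C$ and reaches only clusters in $\|u_h\|$. By Proposition~\ref{p:noplan}, the cluster of $C$ lies in $\|\Khm(\bot,u_h)\|$. By (C4), it lies in $\|\Khc(h)\|$.\qed
\end{proof}

\begin{theorem}\label{th:complete}
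$\SYS$ is weakly complete over models with perfect recall, where $\Act$ is infinite. More precisely, the following are equivalent:
\begin{enumerate}
\item $\xi$ is satisfiable;
\item $\xi$ is consistent;
\item $\xi\in t\in Q$ for some type $t$ and some $Q$ in the final set $\T$;
\item $\xi$ has a model with at most $\exp_4(O(|\xi|))$ states, in which each $\Khm$-subformula of $\xi$ has a witness of length at most $\exp_4(O(|\xi|))$ wherever it is true.
\end{enumerate}
\end{theorem}
\begin{proof}
Soundness gives $1\Rightarrow2$. If 3 fails, then $\vdash\neg\xi$ because $\T$ is exhaustive, so $2\Rightarrow3$. Lemma~\ref{l:truth} and its proof give $3\Rightarrow4$, since $|\T|\leq\exp_2(|\Phi|)$ and thus $B\leq\exp_4(O(|\xi|))$. Finally, $4\Rightarrow1$ is trivial.\qed
\end{proof}

\section{Complexity}\label{sec:cx}

A layer contains a family of sets of sets of types. We now show that the resulting cost is unavoidable.

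\begin{theorem}\label{th:main}
Over models with perfect recall, with $\Act$ infinite, satisfiability is 3EXPSPACE-complete. It is hard already for formulas without $\Khc$ in which $\Khm$ is nested to depth two. For formulas without $\Khm$, it is in 2EXPTIME.
\end{theorem}

For the upper bounds, we run the elimination and test item 3 of Theorem~\ref{th:complete}. To check (D2), we iterate $\back$ up to $B$ times, keeping only the current layer and a counter. This takes space $\exp_3(O(|\xi|))$. All other steps take time $\exp_2(O(|\xi|))$. If $\Khm$ does not occur in $\xi$, then $\chi_g=\bot$ for every $g\in E$. Hence $W^g_1=\emptyset$, and $A^g_m=\emptyset$ for $m\geq2$. In that case only $A^g_1=\pre(\|\phi_g\|)$ is needed, and the whole procedure takes time $\exp_2(O(|\xi|))$.

For the lower bound, we pass from a machine to a sequence, from the sequence to a tree, and from the tree to a formula.

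\medskip\noindent\textbf{The sequence.}
Fix a problem in 3EXPSPACE and an input. In polynomial time we can compute a number $n\geq2$ in unary and a deterministic one-tape machine $M$, with the input built in, that accepts iff the input is a positive instance. The machine starts at square $0$ of an empty tape and keeps its head on the squares $0,\dots,\exp_3(n)-1$. We assume that it accepts on a blank square and that halting configurations repeat forever. Put
$$N=\exp_2(n),\qquad L=\mathrm{lcm}(1,\dots,N),\qquad\Delta=L+1.$$
Nair's inequality \cite{Nair82} states that $\mathrm{lcm}(1,\dots,N)\geq2^N$ for $N\geq9$. So $L\geq\exp_3(n)$.

The \emph{content} of a square is its symbol, together with the machine state if the head is there. Let $\Gamma$ be the set of contents. Let $\flat$ be the blank without the head, and let $\gamma_{\rm in}$ and $\gamma_{\rm acc}$ be the contents under the head initially and on acceptance. A function $f:\Gamma^3\to\Gamma$, with $f(\flat,\flat,\flat)=\flat$, gives the next content of the middle one of three adjacent squares.

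Put $\ell=L+3$. For $r\geq0$ and $0\leq i<\ell$, let $w_{1+r\ell+i}$ be the content of square $i$ at time $r$. For $m\leq0$, let $w_m=\flat$. The squares $-2$, $-1$, $\ell-2$ and $\ell-1$ always contain $\flat$, so the description of $w_{1+r\ell+i}$ is also correct for $i=-2,-1$. Therefore
\begin{equation}\label{e:rec}
w_1=\gamma_{\rm in},\qquad w_m=f(w_{m-\Delta-3},w_{m-\Delta-2},w_{m-\Delta-1})\quad\text{for }m\geq2.
\end{equation}
Indeed, for $2\leq m<\ell$ all four terms are $\flat$. For $m\geq\ell$, write $m=1+(r+1)\ell+i$ with $-1\leq i\leq\ell-2$. The machine accepts iff $w_m=\gamma_{\rm acc}$ for some $m$.

\medskip\noindent\textbf{The tree.}
The executions of a linear plan form a tree whose branches all have the same finite length. The \emph{level} of a node is its distance from the leaves. A node at level $m$ will claim a value for $w_m$. To support the claim it must consult nodes about $\Delta$ levels down, which is further than any single branch can count.

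We therefore run counters modulo $1,\dots,N$ on parallel branches. They are all silent only after a multiple of $L$ steps. A negated $\Khm$-formula can demand an alarm at \emph{every} distance, and when the counters are silent, the alarm must be the claim we are looking for. The danger is that counters started further down raise a false alarm. To exclude this, we alternate two colours, and we allow a change of colour only at \emph{ticks}, whose levels are multiples of $L$ apart.

Each node has a \emph{mode} from Table~\ref{t:modes} and two registers $X,Y\in\{0,\dots,N-1\}$. A node is \emph{silent} if it has a $\m{cyc}$ mode and $Y=0$. It is a \emph{$(\gamma,c)$-alarm} if it has mode $\m{cyc}(c)$ and $Y\neq0$, or if its mode is one of
$$\m{claim}(\gamma,1-c),\quad\m{ask}_0(\gamma,c),\quad\m{wait}_2(c),\quad\m{fan}(c).$$

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
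\begin{tabular}{|l|>{\raggedright\arraybackslash}p{3.5cm}|>{\raggedright\arraybackslash}p{4.5cm}|>{\raggedright\arraybackslash}p{1.7cm}|}
\hline
Mode&Allowed children&Required children&May be a leaf\\
\hline
$\m{claim}(\gamma,c)$&$\m{end}$, any $\m{ask}_j(\gamma',c)$&either $\m{end}$, provided $\gamma=\gamma_{\rm in}$; or $\m{ask}_j(\gamma_j,c)$ for $j=0,1,2$, for some triple with $f(\gamma_2,\gamma_1,\gamma_0)=\gamma$&no\\
$\m{end}$&none&&yes\\
\hline
$\m{ask}_2(\gamma,c)$&$\m{ask}_1(\gamma,c)$&&no\\
$\m{ask}_1(\gamma,c)$&$\m{ask}_0(\gamma,c)$&&if $\gamma=\flat$\\
$\m{ask}_0(\gamma,c)$&$\m{fan}(c)$, $\m{wait}_0(c)$, $\m{tick}_0(c)$&$\m{fan}(c)$; if $\gamma\neq\flat$, also one of $\m{wait}_0(c)$, $\m{tick}_0(c)$&if $\gamma=\flat$\\
\hline
$\m{wait}_0(c)$&$\m{wait}_0(c)$, $\m{tick}_0(c)$&&no\\
$\m{tick}_0(c)$&$\m{fan}(2)$, $\m{wait}_1(c)$, any $\m{claim}(\gamma',1-c)$&$\m{fan}(2)$&no\\
$\m{wait}_1(c)$&$\m{wait}_1(c)$, $\m{tick}_1(c)$, any $\m{claim}(\gamma',1-c)$&&yes\\
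$\m{tick}_1(c)$&$\m{fan}(2)$, $\m{wait}_2(c)$&$\m{fan}(2)$&no\\
$\m{wait}_2(c)$&$\m{wait}_2(c)$&&yes\\
\hline
$\m{fan}(d)$&$\m{cyc}(d)$; also $\m{fan}(d)$ if $X<N-1$&all that are allowed&if $d\neq2$\\
$\m{cyc}(d)$&$\m{cyc}(d)$&&if $d\neq2$ or $Y=0$\\
\hline
\end{tabular}
\medskip
\caption{Modes, where $\gamma,\gamma'\in\Gamma$, $c\in\{0,1\}$ and $d\in\{0,1,2\}$}\label{t:modes}
\end{table}

\begin{definition}[Certificate]
A \emph{certificate of height $h$} is a tree, possibly infinitely branching, whose branches all have length $h$. Its root has mode $\m{claim}(\gamma_{\rm acc},0)$ and $X=Y=0$, and it satisfies:
\begin{itemize}
\item[(T1)] Each inner node has the required children and only allowed ones. Each leaf meets the last column of Table~\ref{t:modes}.
\item[(T2)] From $\m{fan}$ to $\m{fan}$, $X$ increases by one. From $\m{cyc}$ to $\m{cyc}$, $Y$ becomes $0$ if $Y=X$ and increases by one otherwise. Registers change in no other way.
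\item[(T3)] A node of mode $\m{ask}_0(\gamma,c)$ at level $m$ has, for each $k$ with $1\leq k<m$, a descendant at distance $k$ that is a $(\gamma,c)$-alarm.
\end{itemize}
\end{definition}

\begin{proposition}\label{p:clock}
Assume (T1) and (T2). Let $v$ be a $\m{fan}$ node with $X=Y=0$ at level $m$, and let $0\leq j\leq m$. Its descendants at distance $j$ are all silent iff $j$ is a positive multiple of $L$. Consequently, every tick in a certificate has a level in $\{L+1,2L+1,\dots\}$.
\end{proposition}
\begin{proof}
At distance $j$ there are $\m{fan}$ nodes iff $j<N$. The $\m{cyc}$ nodes at that distance have exactly the register values $(q-1,\,j\bmod q)$ for $1\leq q\leq\min(j,N)$. This proves the first claim. A tick has a child $\m{fan}(2)$ with $X=Y=0$, and all leaves descending from that child must be silent.\qed
\end{proof}

\begin{proposition}\label{p:cert}
There is a certificate of height $h$ iff $w_h=\gamma_{\rm acc}$.
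\end{proposition}
\begin{proof}
\textbf{Left to Right.} We show by induction on the level $m$ that a node $\m{claim}(\gamma,c)$ has $\gamma=w_m$, and that a node $\m{ask}_j(\gamma,c)$ has $\gamma=w_{m-j-\Delta}$.

At level $0$ there are no claims, and each $\m{ask}$ node has $\gamma=\flat$, as required. Let $m\geq1$. A claim that meets its requirement by $\m{end}$ has $m=1$ and $\gamma=\gamma_{\rm in}$. Any other claim has an $\m{ask}_2$ child, so $m\geq2$, and we use (\ref{e:rec}) and the induction hypothesis. For $\m{ask}_1$ and $\m{ask}_2$, we apply the induction hypothesis to a child.

It remains to consider a node $v$ of mode $\m{ask}_0(\gamma,c)$. Suppose first that $m\leq\Delta$. If $\gamma\neq\flat$, then $v$ has a tick below it, because $\m{wait}_0$ cannot be a leaf. That tick has level at most $L$, contrary to Proposition~\ref{p:clock}. So $\gamma=\flat=w_{m-\Delta}$.

Now suppose that $m>\Delta$. By (T3), there is a $(\gamma,c)$-alarm $v'$ at distance $\Delta$ from $v$. By Proposition~\ref{p:clock}, $v'$ does not descend from a $\m{fan}$ child of $v$. So the path to $v'$ enters $\m{wait}_0(c)$ or $\m{tick}_0(c)$ first. There are exactly $L$ levels strictly between $v$ and $v'$, so at most one tick lies strictly between them. By Table~\ref{t:modes}, the mode of $v'$ is then among
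\begin{gather*}
\m{wait}_0(c),\ \m{tick}_0(c),\ \m{wait}_1(c),\ \m{tick}_1(c),\ \m{fan}(2),\ \m{cyc}(2),\ \m{end},
\end{gather*}
or it has colour $1-c$. The only $(\gamma,c)$-alarm among these is $\m{claim}(\gamma,1-c)$. So $\gamma=w_{m-\Delta}$ by the induction hypothesis.

\smallskip\noindent\textbf{Right to Left.} By recursion on $m$, we build trees of height $m$ satisfying (T1)--(T3), with $X=Y=0$ at the root. We build one with root $\m{claim}(w_m,c)$ for $m\geq1$, and one with root $\m{ask}_j(w_{m-j-\Delta},c)$ for $(m,j)\neq(0,2)$.

An $\m{ask}$ node at level $0$ is a permitted leaf. A claim at level $1$ gets the child $\m{end}$. A claim at a higher level gets the three subtrees given by (\ref{e:rec}). An inner $\m{ask}_1$ or $\m{ask}_2$ node gets the one subtree allowed to it.

To an $\m{ask}_0$ node at level $m\geq1$, attach the tree of $\m{fan}(c)$ and $\m{cyc}(c)$ nodes, continued down to level $0$. This gives alarms at all positive distances except $L+1,2L+1,\dots$. If $m\leq\Delta$, nothing more is needed.

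If $m>\Delta$, choose $\tau\equiv1\pmod L$ with $m-L\leq\tau\leq m-1$. Then $\tau\geq2$, and so $\tau\geq L+1$. Attach a path down to level $0$, with $\m{wait}_0(c)$ above level $\tau$, $\m{tick}_0(c)$ at level $\tau$, and $\m{wait}_1(c)$ below. If $\tau-L>1$, put instead $\m{tick}_1(c)$ at level $\tau-L$ and $\m{wait}_2(c)$ below it. Give each tick its tree of $\m{fan}(2)$ and $\m{cyc}(2)$ nodes. The leaves of these trees are silent, by the computation in Proposition~\ref{p:clock}.

Since $\tau-L<m-L\leq\tau$, the node of the path at level $m-L$ has mode $\m{tick}_0(c)$ or $\m{wait}_1(c)$. Attach to it the tree for $\m{claim}(w_{m-\Delta},1-c)$. This is the alarm at distance $\Delta$. Finally, let $2L+1\leq k<m$. Then $1\leq m-k<m-2L\leq\tau-L$, so the path has the alarm $\m{wait}_2(c)$ at distance $k$.\qed
\end{proof}

\noindent\textbf{The formula.}
Nodes will be classes. A register has $2^n$ bits, which we spread over the states of a class, as is customary in many-dimensional modal logic \cite{GKWZ03}. Letters $p_1,\dots,p_n$ give each state an address $\m{adr}<2^n$. A class is \emph{full} if all addresses occur in it. It \emph{stores} $(X,Y)$ if, at each of its states, the letters $x$ and $y$ give bit number $\m{adr}$ of $X$ and of $Y$. On a full class that stores $(X,Y)$, the conditions $X=N-1$, $Y=0$ and $X=Y$ are expressed by $\K x$, $\K\neg y$ and $\K(x\leftrightarrow y)$. We read these conditions as formulas in this way. In particular, we get formulas $\m{alarm}_{\gamma,c}$ for the alarms and $\m{leaf}$ for the last column of Table~\ref{t:modes}.

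The \emph{public} letters are one letter for each mode, a parity letter $o$, a letter $\m{live}$, and $n$ letters encoding a number $\m{ptr}<2^n$. Let $\m{pub}$ say that exactly one mode letter holds and that $\K q\lor\K\neg q$ holds for each public $q$. Comparisons of $\m{adr}$ with $\m{ptr}$ are Boolean formulas of polynomial size. For $r\in\{x,y\}$ and a mode $\mu$, put
\begin{align*}
\m{rigid}&=\textstyle\bigwedge_{j=1}^n\big((p_j\to\Box p_j)\land(\neg p_j\to\Box\neg p_j)\big),\\
\m{full}&=\textstyle\bigwedge_{j=0}^{n-1}(\K\Box)^j\big(\K\,\m{rigid}\land\hK\Diamond\K p_{j+1}\land\hK\Diamond\K\neg p_{j+1}\big),\\
\m{low}(r)&=\K\big((\m{adr}<\m{ptr}\to r)\land(\m{adr}=\m{ptr}\to\neg r)\big),\\
\m{has}(\mu)&=\big(o\land\neg\Khm(\bot,\neg o\land\neg\mu)\big)\lor\big(\neg o\land\neg\Khm(\bot,o\land\neg\mu)\big).
\end{align*}
Thus $\m{low}(r)$ says that $\m{ptr}$ is the position of the lowest zero of the register. Let $\chi$ be the conjunction of the following formulas.
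\begin{enumerate}
\item $\m{pub}\land\m{live}\land\m{rigid}\land(o\to\Box\neg o)\land(\neg o\to\Box o)$.
\item $\mu\to\Box\neg\mu'$ whenever $\mu'$ is never allowed as a child of $\mu$, and $\m{fan}(d)\land\K x\to\Box\neg\m{fan}(d)$.
\item $\m{fan}(d)\land\neg\K x\to\m{low}(x)$, and $\m{cyc}(d)\land\neg\K(x\leftrightarrow y)\to\m{low}(y)$.
\item $\mu\to(\psi\to\Box(\mu'\to r))\land(\neg\psi\to\Box(\mu'\to\neg r))$ for all modes $\mu,\mu'$ and $r\in\{x,y\}$. Here, with $\oplus$ for exclusive or,
$$\psi=\begin{cases}
x\oplus(\m{adr}\leq\m{ptr})&\text{if $r=x$ and }\mu=\mu'=\m{fan}(d),\\
\neg\K(x\leftrightarrow y)\land(y\oplus(\m{adr}\leq\m{ptr}))&\text{if $r=y$ and }\mu=\mu'=\m{cyc}(d),\\
r&\text{otherwise.}\end{cases}$$
\item For each mode $\mu$, the implication from $\mu$ to its requirement in Table~\ref{t:modes}, with $\m{has}(\mu')$ for ``there is a child of mode $\mu'$''.
\item $\m{ask}_0(\gamma,c)\to\neg\Khm(\top,\m{live}\land\neg\m{alarm}_{\gamma,c})$.
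\end{enumerate}
Finally, let
$$\xi_M=\K\big(\chi\land\m{claim}(\gamma_{\rm acc},0)\land\neg x\land\neg y\big)\land\Khm(\chi,\ \m{pub}\land\m{leaf}\land\m{full}).$$
This formula is computable in polynomial time and nests $\Khm$ to depth two.

\begin{proposition}\label{p:formula}
If $\xi_M$ holds at $s$ and $\sigma$ witnesses its second conjunct, then there is a certificate of height $|\sigma|$. Conversely, if there is a certificate, then $\xi_M$ is satisfiable.
\end{proposition}
\begin{proof}
Let $\sigma=a_1\cdots a_h$. Form the tree of all sequences of classes $C_0,\dots,C_k$ with $k\leq h$, $C_0=[s]$ and $C_{j+1}\subseteq C_ja_{j+1}$. The class of a node is its last member. By strong executability, all branches have length $h$. Classes of inner nodes satisfy $\chi$, and classes of leaves satisfy $\m{pub}\land\m{leaf}\land\m{full}$. In particular, each node has a unique mode.

We first show that these classes are full. Let $D_0$ be the class of a leaf, and fix an address. By $\m{full}$, we can choose classes $D_1,\dots,D_n$ such that $D_j$ lies in the image of $D_{j-1}$ under some action, and all states of $D_j$ have the desired value of $p_j$. By perfect recall, a state of $D_n$ can be traced back through these classes to $D_0$. By $\m{rigid}$, the address is constant on this path, so it is the desired one. Thus $D_0$ is full. Fullness passes from a child to its parent, again by perfect recall and $\m{rigid}$.

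The root stores $(0,0)$. Each state of a child has a predecessor with the same address in the parent. Adding one to a register flips exactly the bits up to and including its lowest zero. So, by items 2--4 and induction from the root, each class stores registers that obey (T2), and all children are allowed. The leaves satisfy $\m{leaf}$.

Suppose that an inner node satisfies $\m{has}(\mu)$. The next action of $\sigma$ is executable on its class and flips $o$. So one of its outcomes satisfies $\mu$, and the node has a child of mode $\mu$. Together with item 5, this completes (T1).

For (T3), take an $\m{ask}_0(\gamma,c)$ node at level $m$, and let $1\leq k<m$. The next $k$ actions of $\sigma$ are strongly executable on its class and end in $\m{live}$ states. By item 6, one of these states satisfies $\m{alarm}_{\gamma,c}$. The classes along a path to that state give the required descendant.

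Conversely, take a certificate. Replace each node by a class with one state for each address. Let a single action $a$ lead from each state to the states with the same address in all children. Below each leaf, add a class for every non-empty bit string $\rho$ of length at most $n$, with one state for each address whose values of $p_1,\dots,p_{|\rho|}$ spell $\rho$. The leaf itself corresponds to the empty string. Let $a$ lead from the class for $\rho$ to those for $\rho0$ and $\rho1$, preserving addresses. This model has perfect recall, and the classes of leaves satisfy $\m{full}$.

Interpret the mode letters, $x$ and $y$ as in the certificate. Let $o$ give the parity of the level, and let $\m{live}$ hold exactly at inner nodes. Where item 3 applies, let $\m{ptr}$ be the position of the lowest zero. Such a zero exists, because $Y\leq X$ at all nodes. Items 1--4 now hold at inner nodes. So does item 5, since the parity letter rules out the empty plan in $\m{has}(\mu)$.

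For item 6, consider an $\m{ask}_0(\gamma,c)$ node at level $m$. Only plans $a^k$ can be strongly executable. The plan $a^0$ fails because the node is itself an alarm. For $1\leq k<m$, the plan fails by (T3). For $k\geq m$, a strongly executable $a^k$ reaches a state where $\m{live}$ is false. Hence $\xi_M$ holds at the root, with witness $a^h$, where $h$ is the height of the certificate.\qed
\end{proof}

By Propositions~\ref{p:cert} and~\ref{p:formula}, $\xi_M$ is satisfiable iff $M$ accepts. This completes the proof of Theorem~\ref{th:main}. It also shows that the bound on plans in Theorem~\ref{th:complete} needs four exponentials.

\begin{corollary}\label{cor:length}
For each $k$ there is a satisfiable formula $\psi\land\Khm(\chi,\phi)$, of size polynomial in $k$, such that wherever it holds, every linear witness for $(\chi,\phi)$ has length at least $\exp_4(k)$.
\end{corollary}
\begin{proof}
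Let $M$ mark $\exp_3(k)$ squares, run a binary counter on them through all its values, and then accept. Then $w_h=\gamma_{\rm acc}$ holds for some $h$, and only for $h\geq\exp_4(k)$. Take $\xi_M$.\qed
\end{proof}

Fully observable models are the labelled transition systems of \cite{LW17}, with know-how evaluated from the current state. Over them, exactly one exponential disappears from the complexity of the full language.

\begin{theorem}\label{th:obs}
Over fully observable models, with $\Act$ infinite, $\SYS$ together with $\phi\to\K\phi$ and $\Diamond\top\land\Box\phi\to\Khm(\chi,\phi)$ is sound and weakly complete. Satisfiability is 2EXPSPACE-complete, and it is in EXPTIME for formulas without $\Khm$.
\end{theorem}
\begin{proof}
The new axioms are valid on these models, and our rules preserve truth throughout any given model. By the first new axiom, the singleton clusters form an exhaustive set, so we start the elimination from them.

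We also call $Q=\{t\}$ defective if $t$ omits some $\Box\psi\in\Phi$ and $Q\notin\pre(\T)$. In this case $\delta_Q$ implies $\Diamond\top$, and hence $\K\Diamond\delta_\T$. If $Q$ is not $\T$-serial, Proposition~\ref{p:basic}(3) refutes $\delta_Q$. Otherwise there is $e\in E$ with $\T(Q)\subseteq\|\phi_e\|$ and $Q\nVdash\Khm(e)$. Then Proposition~\ref{p:basic}(1) and the second new axiom refute $\delta_Q$.

In the canonical model we drop the bit $i$. We let $\m{try}_b$ send $(Q,\kappa,b)$ to $(\T,*)$ whenever $Q\in\pre(\T)$. This supplies the successors needed for $\Box$ in Lemma~\ref{l:truth}. In Proposition~\ref{p:noplan}, these actions are treated exactly like $\m{step}$ actions. The model is fully observable, so completeness follows. Now $|\T|\leq2^{|\Phi|}$, which gives both upper bounds.

For the lower bound, take $N=2^n$ with $n\geq4$, so that $L\geq\exp_2(n)$. Store each register in $n$ letters of a single state. Omit addresses, $\m{ptr}$, $\m{rigid}$ and $\m{full}$, and express the register conditions and (T2) by ordinary binary arithmetic. Propositions~\ref{p:clock} and~\ref{p:cert} are unchanged. In Proposition~\ref{p:formula}, the argument about fullness is no longer needed, and the certificate itself serves as the model.\qed
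\end{proof}

\section{Conclusions}

We have axiomatized a logic of knowing that and knowing how with intermediate constraints, for one agent with perfect recall and an infinite supply of actions, and we have shown it to be 3EXPSPACE-complete. Both the rule \ax{SYNC} and the lower bound rest on the lockstep property behind Li and Wang's axiom \ax{ONEKhm}.

Several questions remain. The rule \ax{SYNC} has no bound on its number of premises, and we do not know whether finitely many ordinary schemes would suffice. Our proofs use $\Box$, so they give neither the exact complexity of the fragment without it nor a calculus within that fragment. For contingent plans alone, we have proved only upper bounds. Finally, with several agents a constraint could require that someone else never learns how to reach a goal. Treating this case would need the nested descriptions of knowledge from \cite{HMV04} in place of clusters.

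\end{document}
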